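# Square Root Brackets and Consistency of Measure Compact Statistical Models

Claude

*Autonomous unpublished manuscript*

A short proof is given of Peskir's theorem on strong consistency of approximate maximum likelihood estimators. The theorem assumes that the densities are conditionally compact for convergence in a control measure, together with conditions of integrability, upper semicontinuity, total mass and identification. Near each wrong density the log-likelihood ratio is bounded by one explicit integrable function with negative mean. Wald's finite covering and the ordinary strong law of large numbers then give all the conclusions. The proof uses no measurable selections, martingales, analytic sets, measurability of suprema or Kullback–Leibler inequality. The identification condition is taken in the form in which the original proof uses it. This is the printed form whenever the control measure is absolutely continuous with respect to the reference measure. An example shows that for arbitrary control measures the printed form does not suffice.

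*AMS subject classifications.* Primary 62F12. Secondary 28A20, 60F15.

*Key words and phrases:* Maximum likelihood, consistency, control measure, convergence in measure, upper bracket, Hellinger distance.

## 1. Measure compact models and upper brackets

Let $(S,\mathcal A,\mu)$ be a measure space and let $\Theta_0$ be a subset of a metric space $(\Theta,d)$. For each $\theta\in\Theta_0$ let $f_\theta:S\to[0,\infty[$ be a probability density with respect to $\mu$. Fix $\theta_0\in\Theta_0$, write $\xi_0=f_{\theta_0}$, and let $X_1,X_2,\dots$ be independent random variables on $(\Omega,\mathcal F,P)$ with common law $d\pi=\xi_0\,d\mu$. The set $S_0=\{\xi_0>0\}$ has $\pi$-measure one.

We follow the terminology of [5] and [8]. Put $h(s,\theta)=\log f_\theta(s)$ for $\theta\in\Theta_0$ and $h(s,\theta)=-\infty$ for $\theta\in\Theta\setminus\Theta_0$. Define

$$I(\theta)=\int_S h(s,\theta)\,\pi(ds),\qquad \beta=\sup_{\theta\in\Theta_0}I(\theta),$$

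$$h_n(\omega,\theta)=\frac1n\sum_{j=1}^n h(X_j(\omega),\theta),\qquad h_n^*(\omega,B)=\sup_{\theta\in B}h_n(\omega,\theta),$$

$$\bar H(\omega,\theta)=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ h_n^*\big(\omega,\{\theta'\in\Theta\mid d(\theta',\theta)<r\}\big).$$

The set of maximum points of $I$ on $\Theta_0$ is denoted by $M_h(\pi)$. The set of points $\theta$ in the closure of $\Theta_0$ with $\bar H(\omega,\theta)\ge\beta$ is denoted by $\hat M_h(\pi)$. In [8] a zero-one law is used to remove $\omega$ from the last definition. We shall instead determine the set for every $\omega$ outside one null set.

Maps $\hat\theta_n:\Omega\to\Theta$ form *a sequence of approximating maximums* if $\liminf_n h_n(\omega,\hat\theta_n(\omega))\ge\beta$ for $P$-almost all $\omega$. When $M_h(\pi)=\{\theta_0\}$, the function $h$ is *$\pi$-consistent* if every such sequence converges $P$-a.s. to $\theta_0$.

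A *control measure* is a measure $\nu$ on $(S,\mathcal A)$ such that $\Xi_0=\{f_\theta\mid\theta\in\Theta_0\}$ lies in $L^0(\nu)$. This is the space of measurable functions $\xi$ for which

$$\|\xi\|_0=\inf\{\alpha>0\mid\nu\{|\xi|>\alpha\}\le\alpha\}$$

is finite. The pseudometric $\|\xi-\xi'\|_0$ induces convergence in $\nu$-measure. Let $\Xi$ be the closure of $\Xi_0$. We regard $\Xi$ as a set of non-negative measurable functions that contains $\Xi_0$ and at least one version of every limit. Any choice of versions is allowed. Let $b(\xi,r)$ be the open ball in $\Xi$ with centre $\xi$ and radius $r$, and put

$$u_{\xi,r}(s)=\sup_{\xi'\in b(\xi,r)}\xi'(s).$$

Hoffmann-Jørgensen [4] proved consistency for families of densities that are pointwise compact metrizable. Peskir [8, Theorem 3] passed to compactness in measure, under the following conditions:

(1) $\displaystyle\int_S\xi_0\,|\log\xi_0|\,d\mu<\infty$.

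(2) If $\theta_n\in\Theta_0$ and $f_{\theta_n}\to\xi_0$ $\nu$-a.e., then $\theta_n\to\theta_0$.

(3) $\Xi_0$ is conditionally compact in $L^0(\nu)$, that is, $\Xi$ is compact.

(4) $\displaystyle\int_S\xi\,d\mu\le1$ for all $\xi\in\Xi\setminus\Xi_0$.

(5) $u_{\xi,r}\to\xi$ in $\pi$-measure as $r\downarrow0$, for all $\xi\in\Xi$.

(6) $\displaystyle\inf_{r>0}\int_S\log u_{\xi,r}\,d\pi<\infty$ for all $\xi\in\Xi$.

His conclusion is that $\hat M_h(\pi)=M_h(\pi)=\{\theta_0\}$ and that $h$ is $\pi$-consistent. The Fréchet–Šmulian criterion quoted in [8] is an equivalent way of stating (3), and we shall not need it. We do not assume that $u_{\xi,r}$ is measurable. Accordingly (5) is read with the outer measure $\pi^*$ and (6) with the upper integral, which changes nothing in the measurable case.

Condition (2) needs care, because the true density is determined only up to $\mu$-null sets, which $\nu$ may charge. We require (2) for every version of that density in $\Xi$:

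(2′) If $\theta_n\in\Theta_0$ and $f_{\theta_n}\to\xi$ $\nu$-a.e., where $\xi\in\Xi$ and $\xi=\xi_0$ $\mu$-a.e., then $\theta_n\to\theta_0$.

If $\nu\ll\mu$, then (2) and (2′) are the same condition. For general $\nu$, the proof in [8] uses (2′) (Remark 3), and the statement with (2) alone is false (Example 4).

The proof in [8] rests on the existence of measurable approximating maximums [9], on the theory of families of reversed submartingales [10], on the projection theorem, and on an auxiliary upper information function on $\Theta\times\Xi$. None of these appears below.

The closest earlier argument is Wald's [13], and our finite covering is his. Its use on a compactified model goes back to Kiefer and Wolfowitz [6] and Bahadur [1]. See also Perlman [7], van der Vaart [12, Theorem 5.14], the short treatment of continuous criteria by Chafaï and Concordet [2], and the recent extension by Reverbel and Segers [11]. That argument can also be run on $\Xi$. One must then secure measurable local suprema, prove the strict Kullback–Leibler inequality, transfer it to the suprema by monotone convergence, and use a strong law that allows the mean $-\infty$.

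Our simplification of Wald's route is to replace these four steps by the single pointwise bound (8) below. Its right-hand side is an *upper bracket*, that is, a common majorant of the log-likelihood ratios. It is measurable and integrable by construction, and its mean is estimated by expanding a square. The ingredients are classical: see Dudley [3] for one-sided brackets, and [12, Lemma 5.35] for the use of $\log x\le2(\sqrt x-1)$ to reach the Hellinger distance.

We use three standard facts:

- A sequence converging in measure has a subsequence converging almost everywhere to the same limit.
- If $v\in L^1(\pi)$, then $\int_A v\,d\pi\to0$ as $\pi(A)\to0$.
- If $v\in L^1(\pi)$, then $n^{-1}\sum_{j=1}^n v(X_j)\to\int v\,d\pi$ $P$-a.s.

## 2. The consistency theorem

We first construct the bracket near one wrong density.

**Lemma 1.** *Suppose that (1), (4), (5) and (6) hold, and let $\xi\in\Xi$ satisfy $\mu\{\xi\ne\xi_0\}>0$. Then there are $r>0$ and $v\in L^1(\pi)$ with $\int v\,d\pi<0$ such that $\log(\xi'/\xi_0)\le v$ on $S_0$ for all $\xi'\in b(\xi,r)$.*

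**Proof.** Put $q=2(\sqrt{\xi/\xi_0}-1)$ on $S_0$. Then $q\ge-2$, and since $\int\xi\,d\mu\le1$ we have

$$\int q\,d\pi=2\int\sqrt{\xi\,\xi_0}\,d\mu-2\ \le\ -\int\big(\sqrt\xi-\sqrt{\xi_0}\,\big)^2d\mu\ <\ 0. \tag{7}$$

In particular $q\in L^1(\pi)$. By (1) and (6) there are $r_0>0$ and a non-negative $w\in L^1(\pi)$ with $\log(u_{\xi,r_0}/\xi_0)\le w$ on $S_0$.

Given $\delta>0$, use (5) to choose $r\le r_0$ with $\pi^*\{u_{\xi,r}>\xi+\delta^3\}<\delta$. Let $A$ be a measurable set containing both $\{u_{\xi,r}>\xi+\delta^3\}$ and $\{\xi_0<\delta\}$, with $\pi(A)\le\delta+\pi\{\xi_0<\delta\}$. Then for every $\xi'\in b(\xi,r)$,

$$\log(\xi'/\xi_0)\ \le\ v:=q+2\delta+(w+2)\,1_A\qquad\text{on }S_0. \tag{8}$$

Indeed, on $A$ we have $v\ge w$. Off $A$ we have $\xi'/\xi_0\le\xi/\xi_0+\delta^2$, so the inequality $\log x\le2(\sqrt x-1)$ gives $\log(\xi'/\xi_0)\le q+2\delta$.

As $\delta\downarrow0$ we have $\pi(A)\to0$, and hence $\int v\,d\pi\to\int q\,d\pi$. By (7), any sufficiently small $\delta$ will do. □

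**Theorem 2.** *Suppose that (1), (2′) and (3)–(6) hold, as they do when (1)–(6) hold and $\nu\ll\mu$. Then $\hat M_h(\pi)=M_h(\pi)=\{\theta_0\}$ and $h$ is $\pi$-consistent. In particular, every sequence of maximum likelihood estimators converges $P$-a.s. to $\theta_0$.*

**Proof.** By (1), $I(\theta_0)$ is finite and $h_n(\omega,\theta_0)\to I(\theta_0)$ $P$-a.s. Fix $\varepsilon>0$ and put $B_\varepsilon=\{\theta\in\Theta_0\mid d(\theta,\theta_0)\ge\varepsilon\}$. We claim that for some $c>0$,

$$\sup_{\theta\in B_\varepsilon}I(\theta)\le I(\theta_0)-c\qquad\text{and}\qquad\limsup_{n\to\infty}h_n^*(\omega,B_\varepsilon)\le I(\theta_0)-c\quad P\text{-a.s.} \tag{9}$$

We may assume that $B_\varepsilon$ is non-empty. Let $K$ be the closure of $\{f_\theta\mid\theta\in B_\varepsilon\}$ in $\Xi$, which is compact by (3). Every $\xi\in K$ is the $\nu$-a.e. limit of some sequence $f_{\theta_n}$ with $\theta_n\in B_\varepsilon$, so (2′) gives $\mu\{\xi\ne\xi_0\}>0$. Thus Lemma 1 provides a ball around each point of $K$, and finitely many of these balls cover $K$. Let $v_1,\dots,v_m$ be their brackets, and put $c=-\max_i\int v_i\,d\pi>0$. For each $\theta\in B_\varepsilon$ there is then an index $i$ such that

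$$h(\cdot,\theta)\le h(\cdot,\theta_0)+v_i\qquad\text{on }S_0.$$

Integrating with respect to $\pi$ shows that $I(\theta)$ exists in $[-\infty,\infty[$ and gives the first half of (9). Averaging over the sample, which a.s. lies in $S_0$, gives

$$h_n^*(\omega,B_\varepsilon)\ \le\ h_n(\omega,\theta_0)+\max_{1\le i\le m}\frac1n\sum_{j=1}^nv_i(X_j(\omega))\ \longrightarrow\ I(\theta_0)-c\qquad P\text{-a.s.}$$

This is the second half.

The first half of (9) shows that $M_h(\pi)=\{\theta_0\}$ and $\beta=I(\theta_0)$. Now discard one null set, outside which $h_n(\omega,\theta_0)\to\beta$ and the second half of (9) holds for all $\varepsilon=1/k$, $k\ge1$.

If $\liminf_n h_n(\omega,\theta_n)\ge\beta$, then $\theta_n$ eventually lies in $\Theta_0$ and visits each $B_{1/k}$ only finitely often. Hence $\theta_n\to\theta_0$, which proves consistency. This applies to maximum likelihood estimators, since they satisfy $h_n(\omega,\hat\theta_n(\omega))\ge h_n(\omega,\theta_0)\to\beta$.

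Finally, a small ball around any $\theta\ne\theta_0$ meets $\Theta_0$ only inside some $B_{1/k}$, so $\bar H(\omega,\theta)<\beta$. On the other hand $\bar H(\omega,\theta_0)\ge\lim_nh_n(\omega,\theta_0)=\beta$. Therefore $\hat M_h(\pi)=\{\theta_0\}$. □

The proof is complete. The two items that follow only explain why (2′) is the appropriate form of (2).

**Remark 3.** Just before its display (9), the proof of Theorem 3 in [8] asserts that $\mu\{\xi\ne\xi_0\}>0$ whenever $\theta_n\to\theta\ne\theta_0$ in $\Theta$ and $f_{\theta_n}\to\xi\in\Xi$ in $\nu$-measure. Condition (2) yields only $\nu\{\xi\ne\xi_0\}>0$.

In the setting of [8], where $\Theta$ and $\Xi$ are compact, this assertion implies (2′). Indeed, suppose that (2′) fails for a sequence $\theta_n$ and a limit $\xi$. Along a subsequence, $\theta_n$ converges to a point other than $\theta_0$ and $f_{\theta_n}$ converges in $\nu$-measure, necessarily to $\xi$. This contradicts the assertion. Thus Theorem 2 covers every case in which the argument of [8] is valid.

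**Example 4.** Let $S=\{0,1,2\}$, let $\mu=\delta_0+\delta_1$, and let $\nu$ be counting measure. Take $\Theta_0=\Theta=[0,1]$ and $\theta_0=0$. Writing functions on $S$ as vectors, put

$$f_0=(1,0,0),\qquad f_\theta=(\theta,\,1-\theta,\,1)\quad\text{for }0<\theta\le1.$$

Convergence in $\nu$-measure is convergence in $\mathbf R^3$, and $\Xi=\Xi_0\cup\{(0,1,1)\}$. Conditions (1) and (3)–(6) are immediate. Condition (2) holds because $f_{\theta_n}\to f_0$ forces $\theta_n=0$ eventually, by the last coordinate. However, $X_j=0$ a.s., so $M_h(\pi)=\{0,1\}$, and $\hat\theta_n\equiv1$ is an inconsistent maximum likelihood estimator.

Assuming identifiability in addition does not repair the statement. If $\Theta_0=[0,1[$, then (1)–(6) still hold and only $\theta=0$ gives the law $\pi$. Yet $\hat\theta_n=1-1/n$ is a sequence of approximating maximums that converges to $1$.
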